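\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\alg}{\textsf{Entropic-Prod}}

\begin{document}

\title{The Price of an Opponent: Sharp Minimax Rates for\\ Markov Games With a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard lower bound for learning Markov games from a generative model comes from games in which only one player's actions matter. It matches the known upper bounds up to logarithmic factors, which leaves open how much an active opponent adds to the cost of learning. We answer this by determining the minimax sample complexity up to constant factors. For non-stationary problems with horizon $H$, $S$ states and at most $n$ actions per player, accuracy $\varepsilon$ at confidence $1-\delta$ takes
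\[
\Theta\bigg(\frac{H^3Sn}{\varepsilon^2}\Big(HL+\log\frac S\delta\Big)\bigg)
\]
samples. Here $L=1$ for a single agent and $L=\log\min\{S,n\}$ for turn-based games, while simultaneous moves add $\log\min\{n,H^2\varepsilon^{-1}\log_2 n\}$ to $L$. The result covers Nash equilibria of two-player zero-sum games and coarse correlated equilibria for any fixed number of players. Thus the three classes have different rates, and in each of them $\log(1/\delta)$ multiplies $H^3$ instead of $H^4$. One algorithm attains all three rates. It samples each action at a frequency set by its multiplicative weight, and it backs up values by an exponential mean with no bonus term.
\end{abstract}

\noindent\textbf{Keywords:} Markov games, generative model, minimax sample complexity, turn-based games, multiplicative weights

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A Markov game \citep{shapley} is a Markov decision process (MDP) in which several players, each with their own rewards, jointly drive the state. When the dynamics are unknown, an equilibrium has to be learned from data. The cleanest setting in which to measure the amount of data needed is the generative model, where the learner may sample the transition at any state, step and joint action.

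Estimating the whole model costs a number of samples proportional to the number of joint actions \citep{zhang}. No-regret methods avoid this cost \citep{jin}, and \citet{li22} showed that they can do so with the best power of the horizon. Up to logarithms, a game with a fixed number of players is then as easy to learn as an MDP.

\paragraph{Example: the known bounds for two-player zero-sum games.}
Consider a non-stationary game with horizon $H$, $S$ states and $n$ actions per player. The goal is an $\varepsilon$-Nash equilibrium with probability $1-\delta$. The following two results of \citet{li22} serve as the benchmark in the recent survey of \citet{chen26}.
\begin{itemize}
\item \emph{Upper bound.} The algorithm Q-FTRL succeeds with
\begin{equation}\label{eq:qftrl}
O\bigg(\frac{H^4Sn}{\varepsilon^2}\log^4\frac{H^2Sn}{\varepsilon\delta}\bigg)\ \text{ samples.}
\end{equation}
Logarithms enter through the entropy regularizer, the learning rates and union bounds.
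\item \emph{Lower bound.} Every algorithm needs $\Omega(H^4Sn/\varepsilon^2)$ samples. The proof takes a hard MDP and adds an opponent whose actions all have the same effect.
\end{itemize}

\paragraph{Key issues and our main contributions.}
The opponent does nothing in this lower bound. Whatever statistical difference there is between games and MDPs therefore lies in the factor separating the two bounds.
\begin{center}
\emph{\textbf{Question:} how many more samples does a long-horizon problem require\\ when the opponent is active, and what does the opponent do to cause this?}
\end{center}
To answer, we need the rates of both problems up to constants. We prove that the minimax sample complexity is of order
\begin{equation}\label{eq:rate}
\frac{H^4Sn}{\varepsilon^2}\,L+\frac{H^3Sn}{\varepsilon^2}\log\frac S\delta,
\end{equation}
where
\begin{equation}\label{eq:L}
L=\begin{cases}
1 & \text{for MDPs},\\
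\log\min\{S,n\} & \text{for turn-based games},\\
\log\min\{S,n\}+\log\min\big\{n,\frac{H^2\log_2 n}{\varepsilon}\big\} & \text{for simultaneous-move games}.
\end{cases}
\end{equation}
Each part of this formula has its own cause.
\begin{itemize}
\item \emph{A single agent averages its mistakes.} The factor $H^4$ comes from adding up $H$ small errors along a trajectory. No individual state, action or step has to be learned with high confidence. The leading term therefore has no logarithm, and confidence is paid for once per trajectory.
\item \emph{An opponent steers play toward mistakes.} At every step it can choose the worst learned of $\min\{S,n\}$ states. This costs $\log\min\{S,n\}$ even when the players alternate. The effect needs a long horizon: for bounded $H$ it is absorbed by the second term of \eqref{eq:rate}.
\item \emph{Simultaneous moves create more ways to err at one state.} A mixed strategy relies on many sets of replies being harmless, and the learner must be right about all of them.
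\end{itemize}

The upper bound requires two changes to the scheme of Q-FTRL. First, our algorithm runs $\log n$ times more rounds, but samples a typical action in only a $1/\log n$ fraction of them. Second, it replaces the variance bonus by an exponential mean. The errors at different steps can then be combined through their exponential moments, with no union bound over steps.

\paragraph{Other related works.}
Rates that are optimal up to logarithms are known for MDPs \citep{azar,agarwal,li24} and for discounted turn-based games \citep{sidford,cui}. The closest result that is sharp up to constants is due to \citet{zurek}. They show that discounted MDPs need $\Theta(Sn(1-\gamma)^{-3}\varepsilon^{-2}\log(Sn/\delta))$ samples under \emph{non-adaptive} sampling. Our bounds allow adaptive sampling, which is known to remove the factor $\log n$ in bandits \citep{evendar,mannor}; see also \citet{audibert}. For noisy matrix games, \citet{abe} prove a regret lower bound with a factor $\sqrt{\log n}$, a precedent for the last term of \eqref{eq:L} at very high accuracy. We know of no earlier constant-factor characterization for any of the three finite-horizon classes.

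Our methods draw on several sources. Backward induction with one online learner per state and player is taken from \citet{li22}. The weight update is of the Prod type \citep{cesa}. Playing sampled pure actions goes back to \citet{gk}, and observing a subset of actions per round to \citet{seldin}. Exponential backups come from risk-sensitive control \citep{howard}, and \citet{odonoghue} uses risk-seeking values as a form of optimism. Our deletion argument is in the spirit of the sampling lemma of \citet{gartner} and of stable compression \citep{bousquet}. The lower bounds adapt the survival chains of \citet{azar} and the waiting state of \citet{domingues}.

\paragraph{Paper organization and notation.}
Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:main} gives the algorithm and the theorems. Section~\ref{sec:stage} states a guarantee for a single state and step, from which Section~\ref{sec:proof} derives the upper bound. The appendices prove that guarantee and the lower bound.

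We write $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. The relation $\gtrsim$ hides a universal constant. For a distribution $\nu$ on $[0,1]$ and $\theta\ne0$, the \emph{exponential mean} is
\[
\cE_\theta(\nu)\coloneqq\theta^{-1}\log\E_{q\sim\nu}\big[e^{\theta q}\big].
\]

\section{Background and models}\label{sec:model}

\paragraph{Markov games.}
There are $m$ players, a state space $[S]$ and a horizon $H$. At step $h$ and state $s$, player $i$ has a known nonempty set of at most $n$ actions. A joint action $\bm a$ gives player $i$ the deterministic reward $r_{i,h}(s,\bm a)\in[0,1]$, and the next state is drawn from $P_h(\cdot\mid s,\bm a)$. We assume throughout that $S\ge3$, $H\ge2$ and $n\ge2$.

The game is an \emph{MDP} if $m=1$. For $m\ge2$, it is \emph{turn-based} if at each $(s,h)$ at most one player has more than one action. A \emph{simultaneous-move game} is any game with $m\ge2$. A two-player game is \emph{zero-sum} if $r_{2,h}=1-r_{1,h}$.

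\paragraph{Policies and value functions.}
A Markov policy $\pi$ assigns a distribution $\pi_h(\cdot\mid s)$ over joint actions to each $(s,h)$. Its marginals on player $i$ and on the other players are $\pi_i$ and $\pi_{-i}$. Let $V_i^\pi(s)$ be the expected total reward of player $i$ when play starts from $s$ at step $1$. Let
\[
V_i^{\star,\pi_{-i}}(s)\coloneqq\max_{\pi_i'}V_i^{\pi_i'\times\pi_{-i}}(s),
\]
where $\pi_i'$ is executed independently of $\pi_{-i}$. One Markov best response attains this maximum for all $s$.

\paragraph{Equilibria.}
As in \citet{li22}, define
\[
\gap(\pi)\coloneqq\max_{s\in[S],\,i\in[m]}\big\{V_i^{\star,\pi_{-i}}(s)-V_i^\pi(s)\big\}.
\]
A policy with $\gap(\pi)\le\varepsilon$ is an $\varepsilon$-coarse correlated equilibrium (CCE). It is an $\varepsilon$-Nash equilibrium if it is also a product policy, and an $\varepsilon$-optimal policy if $m=1$. In a zero-sum game, the two players' terms in braces add up to
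\begin{equation}\label{eq:duality}
\max_{\pi_1'}V_1^{\pi_1'\times\pi_2}(s)-\min_{\pi_2'}V_1^{\pi_1\times\pi_2'}(s),
\end{equation}
which depends only on the marginals of $\pi$.

\paragraph{Generative model.}
A call at $(h,s,\bm a)$ returns all $m$ rewards and a fresh sample from $P_h(\cdot\mid s,\bm a)$. Calls may be chosen adaptively. An algorithm is \emph{$(\varepsilon,\delta)$-correct} on a class of games if, on every game in the class, it outputs a Markov policy with gap at most $\varepsilon$ with probability at least $1-\delta$.

\section{Rate-optimal learning with a generative model}\label{sec:main}

\subsection{Algorithm description}\label{sec:alg}

The algorithm works backward from step $H$. It keeps estimates $\Vhat_{i,h}(s)$ of the values \emph{divided by $H$}, starting from $\Vhat_{i,H+1}=0$. Once step $h+1$ is finished, a call at $(h,s,\bm a)$ with next state $s'$ gives each player $i$ the \emph{payoff}
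\begin{equation}\label{eq:payoff}
r_{i,h}(s,\bm a)/H+\Vhat_{i,h+1}(s').
\end{equation}
This defines a one-shot game with random payoffs at each $(s,h)$, which we call a \emph{stage}.

\paragraph{Main steps of the stage routine.}
The routine has integer parameters $K,R\ge1$ and real parameters $\beta,\omega>0$. Put
\[
T=KR,\qquad \lambda=\beta/16,\qquad p(w)=\frac{1+w}{R+w}.
\]
Every action $a$ of every player $i$ starts with weight $w_{i,1}(a)=\omega$. Each round $t=1,\dots,T$ has two parts.
\begin{enumerate}
\item \emph{Play.} Independently of the others, player $i$ draws $a_{i,t}$ with probability proportional to $w_{i,t}(a)\,p(w_{i,t}(a))$. One call at the joint action $\bm a_t$ gives payoffs $g_{1,t},\dots,g_{m,t}$.
\item \emph{Probe and update.} Each pair $(i,a)$ is \emph{probed} independently with probability $p(w_{i,t}(a))$. A probe is a fresh call at $(a,\bm a_{-i,t})$. If it gives player $i$ the payoff $q$, then
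\[
w_{i,t+1}(a)=w_{i,t}(a)\big(1+\lambda(q-g_{i,t})\big).
\]
Actions that are not probed keep their weights.
\end{enumerate}
The routine returns
\begin{equation}\label{eq:output}
\mu=\text{the empirical distribution of }\bm a_1,\dots,\bm a_T,
\qquad
v_i=\frac1\beta\log\Big(\frac1T\sum_{t=1}^Te^{\beta g_{i,t}}\Big).
\end{equation}
An action of small weight is probed about $K$ times in all. An action of large weight is probed in almost every round.

\paragraph{Choices of parameters.}
With $L$ as in \eqref{eq:L} and a large constant $C$, we take
\begin{equation}\label{eq:params}
K=\bigg\lceil\frac{CH^2}{\varepsilon^2}\Big(HL+\log\frac S\delta\Big)\bigg\rceil,\quad
R=\lceil\log_2n\rceil,\quad
\beta=\frac{\varepsilon}{2H},\quad
\omega=\frac18\Big(\frac\delta2\Big)^{1/H}.
\end{equation}
Algorithm~\ref{alg:main} gives the outer loop. Its restarts serve only to enforce a deterministic budget. Each $v_i$ lies between the smallest and the largest observed payoff. By induction, $\Vhat_{i,h}\in[0,(H-h+1)/H]$, and all payoffs lie in $[0,1]$.

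\begin{algorithm}[t]
Set $\Vhat_{i,H+1}=0$ for all $i$\;
\For{$h=H$ \KwTo $1$}{
\For{$s\in[S]$}{
Run the stage routine on the payoffs \eqref{eq:payoff}. If a run is about to exceed $5mKn$ probes, discard it and start a fresh one\;
From the first completed run, set $\pihat_h(\cdot\mid s)=\mu$ and $\Vhat_{i,h}(s)=v_i$ for all $i$\;
}}
Output $\pihat$. If more than $2SH$ runs in total would be needed, stop and output any policy\;
\caption{\alg.\label{alg:main}}
\end{algorithm}

\subsection{Main results}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. Consider any of the three classes in \eqref{eq:L}, and let $C$ be a large enough constant depending only on $m$. Algorithm~\ref{alg:main} makes at most $12mKHSn$ calls, and $\gap(\pihat)\le\varepsilon$ with probability at least $1-\delta$. In a two-player zero-sum game, $\pihat_1\times\pihat_2$ is a $2\varepsilon$-Nash equilibrium on the same event.
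\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c>0$ such that the following holds for $0<\varepsilon\le cH$ and $0<\delta\le c$. For each of the three classes in \eqref{eq:L}, every $(\varepsilon,\delta)$-correct algorithm makes at least
\[
c\,\frac{H^3Sn}{\varepsilon^2}\Big(HL+\log\frac S\delta\Big)
\]
calls in expectation on some instance. This remains true if the rewards are known and, for the two classes of games, if the game is two-player zero-sum.
\end{theorem}

Theorem~\ref{thm:upper} is proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:lower} in Appendix~\ref{sec:lower}. We first describe their consequences.

\paragraph{Minimax optimality.}
For fixed $m$, the two bounds agree up to a constant, with no condition relating $S$, $H$ and $n$. The rate \eqref{eq:rate} is the same whether calls are counted in the worst case or in expectation.

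\paragraph{The price of an opponent.}
When $H\ge\log(S/\delta)$, the complexity of MDPs is $\Theta(H^4Sn/\varepsilon^2)$, and each class of games is harder by a factor $\Theta(L)$. Turn-based games separate from MDPs as $\min\{S,n\}$ grows. Simultaneous-move games separate from turn-based games as $n$ grows with $S$ fixed. In particular, no reduction with dummy opponents can give a sharp lower bound.

\paragraph{The cost of confidence.}
Failure probability $e^{-H}$ costs no more, in order, than a small constant failure probability. At this level, any bound of the form $H^4Sn\varepsilon^{-2}\log(1/\delta)$ has grown to order $H^5$, and \eqref{eq:qftrl} to order at least $H^8$. The rate \eqref{eq:rate} is still at most $H^4Sn\varepsilon^{-2}$ times $O(\log(Sn))$.

\section{Error bounds for one stage via exponential moments}\label{sec:stage}

\subsection{Setting: a one-shot game with random payoffs}

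Consider $m$ players with action sets $\cA_i$ of size at most $n$. Each call at $\bm a$ returns a fresh vector in $[0,1]^m$ whose $i$-th coordinate has law $\nu_i(\bm a)$. For a distribution $\mu$ over joint actions, write $\nu_i(\mu)$ for the corresponding mixture of these laws. Write $\nu_i(a,\mu_{-i})$ for the mixture in which player $i$ switches to $a$.

\subsection{Guarantees for the stage routine}

\begin{theorem}\label{thm:stage}
Run the stage routine, with no limit on probes, for $R=\lceil\log_2n\rceil$, $K\ge1$, $\beta\in(0,\frac12]$ and $\omega\in(0,1]$. Let
\[
M=\begin{cases}1&\text{if at most one player has more than one action},\\
\min\{n,(T+2)^2\}&\text{otherwise}.\end{cases}
\]
For each player $i$, there are nonnegative random variables $\xi_i$ and $u_i$ with $\E[e^{\xi_i}]\le6M/\omega$ and $\E[e^{u_i}]\le2$ such that
\begin{align}
\max_{a\in\cA_i}\cE_{-\beta}\big(\nu_i(a,\mu_{-i})\big)&\le v_i+\frac{64\,\xi_i}{\beta K},\label{eq:dev}\\
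\cE_{2\beta}\big(\nu_i(\mu)\big)&\ge v_i-\frac{4u_i}{\beta T}.\label{eq:on}
\end{align}
Moreover, the number of probes exceeds $5mKn$ with probability at most $\omega+e^{-K}$.
\end{theorem}

The proof is in Appendix~\ref{sec:stageproof}. Three features of the statement matter below.
\begin{itemize}
\item Deviations are valued by a mean that penalizes variance, and the output by a mean that rewards it. Over a whole trajectory, both distortions total only $O(\beta)$. This takes the place of the variance recursion of \citet{li22}.
\item The error in \eqref{eq:on} is divided by $T=KR$. The extra factor $R\ge\log n$ pays for the dependence between the learned policy and the errors that it meets.
\item The effective number $M$ of deviations is polynomial in the number of rounds, however many actions there are.
\end{itemize}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

The zero-sum claim follows from the first claim. Indeed, \eqref{eq:duality} is at most $2\varepsilon$ for $\pihat$, and hence also for $\pihat_1\times\pihat_2$. For a product policy both players' terms are nonnegative, so each is at most $2\varepsilon$.

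\subsection{Preliminaries}

The following lemma turns bounds on exponential means at each step into a bound on an ordinary value.

\begin{lemma}\label{lem:chain}
Fix a player $i$, a Markov policy $\pi$ and $\theta\ne0$. Let $\Vhat_h$ and $e_h$ be fixed functions on $[S]$, with $\Vhat_{H+1}=0$. Suppose that for all $(s,h)$,
\[
\E^\pi\Big[\exp\Big\{\theta\big(r_{i,h}(s_h,\bm a_h)/H+\Vhat_{h+1}(s_{h+1})-\Vhat_h(s_h)\big)\Big\}\,\Big|\,s_h=s\Big]\ge e^{-e_h(s)}.
\]
Then, with $\E^\pi_s$ denoting expectation over trajectories from $s_1=s$,
\[
\theta\big(\Vhat_1(s)-V_i^\pi(s)/H\big)\le\frac{\theta^2}4+\frac12\log\E_s^\pi\Big[e^{2\sum_he_h(s_h)}\Big].
\]
\end{lemma}

\begin{proof}
Let $G=\sum_hr_{i,h}(s_h,\bm a_h)/H\in[0,1]$. Applying the hypothesis at $h=H,\dots,1$ in turn gives
\[
\E_s^\pi\Big[e^{\theta(G-\Vhat_1(s))+\sum_he_h(s_h)}\Big]\ge1.
\]
By Cauchy--Schwarz, $\E_s^\pi[e^{2\theta(G-\Vhat_1(s))}]\cdot\E_s^\pi[e^{2\sum_he_h(s_h)}]\ge1$. Take logarithms and use Hoeffding's lemma, $\log\E_s^\pi[e^{2\theta G}]\le2\theta\,\E_s^\pi[G]+\theta^2/2$.
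\end{proof}

Put $\Lambda=HL+\log(S/\delta)$, so that $\Lambda\ge H\log2$ and $\beta^2K\ge C\Lambda/4$. For large $C$ we have $K\ge128$ and $e^{-K}\le\omega$. From now on, $M=1$ for MDPs and turn-based games, and $M=\min\{n,(T+2)^2\}$ for simultaneous-move games.

\subsection{Main steps}

\paragraph{Step 1: the budget and the restarts.}
Since $T\le Kn$, a run makes at most $6mKn$ calls. At most $2SH$ runs are made, which gives the stated budget.

Given the past, a run is discarded with probability at most $2\omega\le1/4$, by Theorem~\ref{thm:stage}. The algorithm stops early only if at least $SH$ of its first $2SH$ runs are discarded. This has probability at most $2^{2SH}(2\omega)^{SH}=(\delta/2)^S\le\delta/2$. It therefore suffices to show that the version with no limit on the number of runs fails with probability at most $\delta/2$.

In that version, the completed run at $(s,h)$ is distributed as an unrestricted run conditioned on an event of probability at least $3/4$. Let $\xi_{i,h}(s)$ and $u_{i,h}(s)$ be its error variables from Theorem~\ref{thm:stage}. Given all previously processed stages, their exponential moments are at most $8M/\omega$ and $3$. For every \emph{fixed} sequence of states $s_1,\dots,s_H$, successive conditioning gives
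\begin{equation}\label{eq:fixedpath}
\E\Big[e^{\sum_h\xi_{i,h}(s_h)}\Big]\le(8M/\omega)^H,\qquad
\E\Big[e^{\sum_hu_{i,h}(s_h)}\Big]\le3^H.
\end{equation}

\paragraph{Step 2: bounding the gap by errors along trajectories.}
Fix the outcome of the algorithm, a player $i$ and an initial state $s$. Let $\pi^\dagger$ be the joint policy in which player $i$ best responds to $\pihat_{-i}$. Define
\[
\Xi=\log\E_s^{\pi^\dagger}\Big[e^{\sum_h\xi_{i,h}(s_h)}\Big],\qquad
\Upsilon=\log\E_s^{\pihat}\Big[e^{\sum_hu_{i,h}(s_h)}\Big].
\]
By \eqref{eq:dev}, Lemma~\ref{lem:chain} applies to $\pi^\dagger$ with $\theta=-\beta$ and $e_h=64\xi_{i,h}/K$. By \eqref{eq:on}, it applies to $\pihat$ with $\theta=2\beta$ and $e_h=8u_{i,h}/T$. Since $T\ge K\ge128$, Jensen's inequality turns the conclusions into
\[
\frac{V_i^{\star,\pihat_{-i}}(s)}H-\Vhat_{i,1}(s)\le\frac\beta4+\frac{64\,\Xi}{\beta K},
\qquad
\Vhat_{i,1}(s)-\frac{V_i^{\pihat}(s)}H\le\frac\beta2+\frac{4\Upsilon}{\beta T}.
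\]
Adding them gives
\begin{equation}\label{eq:gapbound}
\frac{V_i^{\star,\pihat_{-i}}(s)-V_i^{\pihat}(s)}H\le\frac{3\beta}4+\frac{64\,\Xi+4\Upsilon/R}{\beta K}.
\end{equation}

\paragraph{Step 3: passing from fixed paths to learned policies.}
The policies $\pi^\dagger$ and $\pihat$ depend on the data, so \eqref{eq:fixedpath} does not apply directly. Let $n_{\rm joint}$ be the largest number of joint actions at any $(s,h)$, and let $J=\min\{S,n_{\rm joint}\}$.

There is a non-random law $Q_s$ on state paths from $s$ such that every policy has path law at most $J^HQ_s$. If $J=S$, take the uniform law. Otherwise, take the path law under uniformly random joint actions. For an MDP we can do better with $\Xi$: we may choose $\pi^\dagger$ to be a fixed optimal policy, whose path law is itself non-random. Set $J'=1$ for MDPs and $J'=J$ otherwise.

Average \eqref{eq:fixedpath} over these non-random laws, and apply Markov's inequality to the resulting $2mS$ variables. With probability at least $1-\delta/2$, for all $i$ and $s$,
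\begin{align*}
\Xi&\le H\log\frac{8MJ'}\omega+\log\frac{4mS}\delta\le H\log(64MJ')+2\log\frac{4mS}\delta,\\
\frac\Upsilon R&\le\frac1R\Big(H\log(3J)+\log\frac{4mS}\delta\Big)\le(m+2)H+\log\frac{4mS}\delta.
\end{align*}
The first line uses the choice of $\omega$, and the second uses $\log J\le m\log n\le mR$.

\paragraph{Step 4: evaluating the logarithms.}
For MDPs, $MJ'=1$. For turn-based games, $M=1$ and $n_{\rm joint}\le n$, so $\log(MJ')\le L$.

For simultaneous-move games, $\log J'\le m\log\min\{S,n\}\le mL$. Put $Y=H^2\varepsilon^{-1}\log_2n$. By \eqref{eq:params}, $T+2\le12CY^2\Lambda/H$, and hence
\[
\log M\le2\log(12C)+4\log\min\{n,Y\}+2\Lambda/H\le2\log(12C)+6\Lambda/H.
\]

In all three cases, $64\,\Xi+4\Upsilon/R\le c_m\Lambda\log(12C)$, where $c_m$ depends only on $m$. For large $C$, this is at most $C\Lambda/4\le\beta^2K$. Then \eqref{eq:gapbound} gives $\gap(\pihat)\le7\beta H/4\le\varepsilon$. \qed

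\section{Discussion}

We have determined, up to constants, the cost of learning finite-horizon MDPs, turn-based games and simultaneous-move games from a generative model. The opponent's two sources of power are visible in the proof. Steering is the factor $J'$ in Step~3, and simultaneous play is the factor $M$ in Theorem~\ref{thm:stage}. The lower bounds show that both are necessary.

Several questions remain. We use a common bound $n$ on the action sets, and the sharp rate may be smaller when one player has far fewer actions than the other. We have not optimized the dependence on $m$. Finally, our treatment of confidence uses fresh samples at each step, so it does not extend directly to discounted problems, where one trajectory can meet the same estimation error many times.

\appendix

\section{Proof of Theorem~\ref{thm:stage}}\label{sec:stageproof}

Fix a player $i$ and drop this index where possible. The function $p$ is nondecreasing and satisfies $1/R\le p(w)\le\min\{1,(1+w)/R\}$. Since $\lambda\le1/32$, all weights are positive.

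\subsection{The total weight and the number of probes}

Let $W_t=\sum_aw_t(a)$. Condition on the rounds before $t$ and on $\bm a_{-i,t}$, and let $\bar q(a)$ be the mean of $\nu(a,\bm a_{-i,t})$. The conditional mean of $W_{t+1}-W_t$ is
\[
\lambda\sum_aw_t(a)\,p(w_t(a))\,\big(\bar q(a)-\bar g\big),
\]
where $\bar g$ is the conditional mean of $g_t$. By the playing rule, $\bar g$ is the average of $\bar q$ with exactly these coefficients, so the sum vanishes. Thus $W_t$ is a nonnegative martingale with $W_1\le\omega n$.

Apply the maximal inequality to the sum of these martingales over all players. With probability at least $1-\omega$, that sum never exceeds $mn$. On this event, the sum $\Sigma$ of all probe probabilities over all rounds is at most $T\cdot2mn/R=2mKn$.

The number $N$ of probes satisfies $\E[e^{N-(e-1)\Sigma}]\le1$. If $N>5mKn$ and $\Sigma\le2mKn$, then $N-(e-1)\Sigma\ge K$, which has probability at most $e^{-K}$. This proves the last claim of the theorem.

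\subsection{A supermartingale for each action}

Define
\[
\Phi(w)=R\log w-(R-1)\log(1+w),\qquad
\psi(x)=\frac x{1+x},\qquad
\phi(x)=\psi(x)-\psi(x)^2=\frac x{(1+x)^2}.
\]
The function $\Phi$ is increasing, $\Phi(w)\le\log w$, and $\Phi(\omega)\ge-R\log(2/\omega)$. Applying $\log y\ge1-1/y$ twice gives, for $x>-1$,
\begin{equation}\label{eq:increment}
\Phi(w(1+x))-\Phi(w)=\log(1+x)+(R-1)\log\frac{(1+x)(1+w)}{1+w+wx}\ge\frac{\psi(x)}{p(w)}.
\end{equation}
For each action $a$, put
\begin{gather*}
d_t(a)=\E_{q\sim\nu(a,\bm a_{-i,t})}\big[\phi(\lambda(q-g_t))\big],\qquad D_t(a)=\sum_{\tau\le t}d_\tau(a),\\
Z_t(a)=\exp\Big\{\frac{D_t(a)-\Phi(w_{t+1}(a))+\Phi(\omega)}R\Big\}.
\end{gather*}
Here $D_t(a)$ measures the true advantage of $a$ over the realized play, and $Z_t(a)$ measures how far the weight of $a$ understates it. We have $Z_0(a)=1$ and
\begin{equation}\label{eq:D}
D_T(a)\le R\log Z_T(a)+\log w_{T+1}(a)+R\log(2/\omega).
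\end{equation}

Let $\cG_t$ be the history up to and including the play part of round $t$. Abbreviate $p=p(w_t(a))$ and $\psi=\psi(\lambda(q-g_t))$. We use \eqref{eq:increment}, the bound $pR\ge1$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$. They give
\begin{equation}\label{eq:super}
\E\Big[\frac{Z_t(a)}{Z_{t-1}(a)}\,\Big|\,\cG_t\Big]
\le e^{d_t(a)/R}\Big(1-p+p\,\E_q\big[e^{-\psi/(pR)}\big]\Big)
\le e^{d_t(a)/R}\Big(1-\frac{d_t(a)}R\Big)\le1.
\end{equation}
In particular, $\E[Z_T(a)]\le1$.

\subsection{Only a few actions matter}

Let $\cC$ be the random set of actions $a$ that are played in some round or satisfy
\[
D_T(a)\ge\log W_{T+1}+R\log(4/\omega).
\]

\begin{lemma}\label{lem:contenders}
$\E\big[\sum_{a\in\cC}Z_T(a)\big]\le\min\{n,(T+2)^2\}$.
\end{lemma}

\begin{proof}
The bound $|\cA_i|\le n$ follows from $\E[Z_T(a)]\le1$. For the other bound, we may assume $|\cA_i|\ge2$.

\emph{A coupling.} Generate the run from the following independent variables. For each round, player and action, take an $\mathrm{Exp}(1)$ clock, a uniform variable that decides the probe, and a table of probe payoffs indexed by the others' actions. For each round, take also a table of payoff vectors for the play part, indexed by joint actions. Let $f(w)=wp(w)$, an increasing function. Each player plays the action whose clock, divided by $f$ of its weight, is smallest. This has the required law. For the analysis, we also draw actions in an extra round $T+1$.

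Fix $b\in\cA_i$. The \emph{$b$-free run} uses the same variables, but player $i$ leaves $b$ out when choosing what to play. The action $b$ is still probed and updated. We mark quantities in this run with a tilde.

Let $\cH$ be generated by all variables not indexed by $(i,b)$. In the $b$-free run, the plays, their payoffs, all other weights and $\widetilde D_t(b)$ are $\cH$-measurable. The probes of $b$ use variables independent of $\cH$, so the calculation \eqref{eq:super} gives
\begin{equation}\label{eq:ghost}
\E\big[\widetilde Z_t(b)\mid\cH\big]\le1.
\end{equation}
Let $F_t$ be the event that $b$ would have been chosen in round $t$ of the $b$-free run, had it been allowed in that round. Let $\sigma_b$ be the first round in which $b$ is played in the real run. The two runs agree before round $\sigma_b$, so $\sigma_b$ is the first $t$ at which $F_t$ occurs. One action is played per round, so
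\begin{equation}\label{eq:count}
\sum_b\Prob(\sigma_b\le t)\le t.
\end{equation}

\emph{Actions that are played.} For $t\le T$, \eqref{eq:super} gives
\[
\E\big[Z_T(b)\ind\{\sigma_b=t\}\big]\le\E\big[Z_{t-1}(b)\ind\{\sigma_b=t\}\big]\le\E\big[\widetilde Z_{t-1}(b)\ind_{F_t}\big].
\]
Given $\cH$, the variable $\widetilde Z_{t-1}(b)$ is a decreasing function of $\widetilde w_t(b)$. Also,
\[
\Prob\big(F_t\mid\cH,\widetilde w_t(b)\big)=1-e^{-\zeta_tf(\widetilde w_t(b))}
\]
for an $\cH$-measurable $\zeta_t\ge0$, and this is increasing in $\widetilde w_t(b)$. A decreasing and an increasing function of the same variable have nonpositive covariance. With \eqref{eq:ghost}, this yields
\[
\E\big[\widetilde Z_{t-1}(b)\ind_{F_t}\big]\le\Prob(F_t)\le\Prob(\sigma_b\le T).
\]
Sum over $t$ and $b$ and use \eqref{eq:count}. The played actions contribute at most $T^2$.

\emph{Actions that are not played.} Let $W'=\sum_{a\ne b}\widetilde w_{T+1}(a)$, and consider the $\cH$-measurable event
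\[
G_b=\big\{\widetilde D_T(b)\ge\log W'+R\log(4/\omega)\big\}.
\]
If $\sigma_b>T$ and $b\in\cC$, then $G_b$ occurs and $Z_T(b)=\widetilde Z_T(b)$. By \eqref{eq:ghost}, this case contributes at most $\Prob(G_b)$.

By \eqref{eq:ghost} and Markov's inequality, $G_b\cap\{\widetilde Z_T(b)\le2\}$ has probability at least $\Prob(G_b)/2$. On this event, \eqref{eq:D} for the $b$-free run gives $\widetilde w_{T+1}(b)\ge W'$. Since $p$ is nondecreasing,
\[
f(\widetilde w_{T+1}(b))\ge\sum_{a\ne b}f(\widetilde w_{T+1}(a)).
\]
The event is determined by the first $T$ rounds, so $F_{T+1}$ then occurs with conditional probability at least $1/2$. Hence $\Prob(G_b)\le4\Prob(\sigma_b\le T+1)$. By \eqref{eq:count}, the unplayed actions contribute at most $4(T+1)$. The two contributions add up to $(T+2)^2$.
\end{proof}

\subsection{Proof of inequality \eqref{eq:dev}}

Let $a^\circ$ attain the maximum in \eqref{eq:dev}. Suppose first that at most one player has more than one action. Then either $|\cA_i|=1$ or $\mu_{-i}$ is non-random, so $a^\circ$ can be chosen non-random. In this case put $\Gamma=Z_T(a^\circ)$. Otherwise put $\Gamma=\sum_{a\in\cC}Z_T(a)$. In both cases $\E[\Gamma]\le M$. Define $\xi\ge0$ by
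\[
e^{2\xi}=(2+\Gamma)\Big(1+\frac{W_{T+1}}n\Big)\frac{2e}\omega.
\]
Since $\E[W_{T+1}]\le n$, Cauchy--Schwarz gives $\E[e^\xi]\le\sqrt{12eM/\omega}\le6M/\omega$.

As $R\ge\max\{1,\log n\}$, we have $\log W_{T+1}\le R\{1+\log(1+W_{T+1}/n)\}$. It follows that
\[
D_T(a^\circ)\le2R\xi.
\]
Indeed, if $Z_T(a^\circ)$ is one of the terms of $\Gamma$, this follows from \eqref{eq:D}. If not, it follows from $a^\circ\notin\cC$.

For $|x|\le1/32$ we have $\phi(x)\ge x-3x^2$ and $e^{-8x}\ge1-8x+24x^2$. So $e^{-8x}\ge1-8\phi(x)$, and
\[
y\coloneqq\frac1T\sum_{t=1}^T\E_{q\sim\nu(a^\circ,\bm a_{-i,t})}\big[e^{-\beta(q-g_t)/2}\big]\ge1-\frac{8D_T(a^\circ)}T\ge1-\frac{16\xi}K.
\]
Also $y\ge e^{-\beta/2}\ge1/2$, so $\log y\ge-2(1-y)_+\ge-32\xi/K$. Finally, Cauchy--Schwarz over $(t,q)$ and \eqref{eq:output} give
\[
y^2\le\exp\big\{-\beta\,\cE_{-\beta}(\nu(a^\circ,\mu_{-i}))+\beta v\big\}.
\]
Taking logarithms proves \eqref{eq:dev}.

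\subsection{Proof of inequality \eqref{eq:on}}

Let $X_t=e^{\beta g_t}\in[1,2]$. Given the earlier rounds and $\bm a_t$, the payoff $g_t$ has law $\nu(\bm a_t)$. Let $x_t$ and $\varsigma_t^2$ be the conditional mean and variance of $X_t$, and let $\bar x$ and $\bar\varsigma^2$ be their averages over $t$. Put
\[
u=\Big(\sum_{t=1}^T\Big[\frac{X_t-x_t}4-\frac{\varsigma_t^2}{16}\Big]\Big)_+.
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, the exponential of the sum has mean at most $1$. Hence $\E[e^u]\le2$.

Let $y=\exp\{\beta\,\cE_{2\beta}(\nu(\mu))\}\in[1,2]$. Then $y^2=T^{-1}\sum_t(x_t^2+\varsigma_t^2)\ge\bar x^2+\bar\varsigma^2$. Since $y+\bar x\le4$, this gives $y\ge\bar x+\bar\varsigma^2/4$. Therefore
\[
e^{\beta v}=\frac1T\sum_tX_t\le\bar x+\frac{\bar\varsigma^2}4+\frac{4u}T\le y+\frac{4u}T\le y\,e^{4u/T}.
\]
This is \eqref{eq:on}, and Theorem~\ref{thm:stage} is proved. \qed

\section{Minimax lower bounds: proof of Theorem~\ref{thm:lower}}\label{sec:lower}

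We give one family of instances for each term of the rate. Each family carries a prior, and $\overline N$ denotes the algorithm's expected number of calls under that prior. We may assume that $\overline N$ is finite. Within each family, the rewards are the same for all instances.

\subsection{A lemma on hidden arms}

Fix $\rho=1/32$. There are $U$ \emph{units}, each consisting of $d\in\{1,2\}$ \emph{groups} of $B$ \emph{arms}. Independently for each unit, with probability $\rho$ one uniformly random arm is \emph{planted}, and otherwise none is. The \emph{status} of a unit is the index of the group with the planted arm, or $0$ if there is none.

Each call is either uninformative or attached to one arm. In the latter case, the law of its answer is one of two mutually absolutely continuous laws on a finite set, according to whether that arm is planted. We assume that $\mathrm{KL}(\text{unplanted law}\,\|\,\text{planted law})\le\kappa$ for every call.

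For $z\ge2$, call a unit \emph{$z$-open} if each of its $d+1$ statuses has posterior probability at least $\rho/(11z)$. Posteriors are taken given the final transcript, which includes the algorithm's own randomness.

\begin{lemma}\label{lem:hidden}
The statuses are independent under the posterior. If $\overline N\le\rho UB\log z/(2\kappa)$, then the expected fraction of units that are not $z$-open is at most $2\rho$.
\end{lemma}

\begin{proof}
For an arm $a$, let $\ell_a$ be the product of the planted-to-unplanted likelihood ratios over all calls attached to $a$. The likelihood of a configuration is proportional to the product of $\ell_a$ over its planted arms. This factorizes over units, which proves independence.

Fix a unit, and let $X_j$ be the average of $\ell_a$ over its group $j$. The posterior weights of the statuses are proportional to $1-\rho$ and to $\rho X_j/d$ for $j\in[d]$.

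Let $\E_0$ denote expectation conditional on status $0$. Let $N_a$ count the calls attached to $a$, and let $N'$ count those attached to the unit. Optional stopping gives $\E_0[\ell_a]\le1$ and $\E_0[-\log\ell_a]\le\kappa\,\E_0[N_a]$. Put $\chi(x)=x-1-\log x\ge0$. By Jensen's inequality,
\[
\E_0\Big[\sum_j\chi(X_j)\Big]\le\frac{\kappa\,\E_0[N']}B.
\]

Let $t=\frac12\log z$, and suppose that $\chi(X_j)\le t$ for all $j$. Then $e^{-1-t}\le X_j\le2(1+t)\le2e^t$, so the weights sum to at most $2e^t$. Every status then has posterior probability at least $\rho e^{-2t}/(4e)\ge\rho/(11z)$. By Markov's inequality, the unit fails to be $z$-open with probability at most
\[
\rho+(1-\rho)\frac{\kappa\,\E_0[N']}{Bt}\le\rho+\frac{\kappa\,\E[N']}{Bt}.
\]
Averaging over units finishes the proof.
\end{proof}

Below, $H_0=\lfloor H/2\rfloor\ge H/3$. We use the standard bound $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$.

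\subsection{The confidence term}\label{sec:conf}

Take an MDP with $S-2$ waiting states and two absorbing states, \emph{win} and \emph{lose}. The reward is $1$ in the win state at steps $h>H_0$, and $0$ otherwise. Let $\Delta=16\varepsilon/H\le1/4$.

In a waiting state at a step $h\le H_0$, the agent can wait or choose one of $n-1$ arms. An arm leads to the win state with probability $1/2$, or $1/2+\Delta$ if it is planted, and otherwise to the lose state. Waiting leaves the state unchanged, except at step $H_0$, where it is a known lottery that wins with probability $1/2+\Delta/2$. After step $H_0$ nothing moves. Each waiting state is a unit, so $U=S-2$, $d=1$, $B=H_0(n-1)$, and we may take $\kappa=6\Delta^2$.

Let $x_s$ be the probability that the output policy, started from waiting state $s$, takes the known lottery. This is a function of the transcript. If $x_s\ge1/2$ and the unit has a planted arm, the policy's winning probability is at least $\Delta/4$ below the optimum. The same holds if $x_s<1/2$ and there is no planted arm. In either case the gap is at least $H\Delta/8>\varepsilon$. So every unit has a status under which the algorithm fails.

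Take $z=\rho U/(200\delta)$. For small $c$ we have $z\ge\sqrt{S/\delta}\ge2$. Suppose that $\overline N$ satisfies the bound in Lemma~\ref{lem:hidden}. With probability at least $1-4\rho\ge1/2$, at least $U/2$ units are $z$-open. The algorithm then fails with posterior probability at least
\[
1-e^{-\rho U/(22z)}\ge1-e^{-9\delta}>2\delta.
\]
This contradicts correctness. Hence
\begin{equation}\label{eq:lb-conf}
\overline N\gtrsim\frac{H^3Sn}{\varepsilon^2}\log\frac S\delta.
\end{equation}

\subsection{Survival games}

The other three families share a template. Set
\[
c_1=\frac{1-e^{-\rho/176}}2,\qquad p_0=\frac1{8H},\qquad \Delta=\frac{800\,\varepsilon}{c_1H^2}.
\]
For small $c$ we have $\Delta\le p_0$. There is an absorbing \emph{dead} state, and the \emph{live} states are divided into \emph{blocks}. Any leftover states are also dead. Play that starts in a block stays there until it dies. Player 1 earns $1$ in live states at steps $h>H_0$, and $0$ otherwise. If there is a second player, the game is zero-sum.

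The first $H_0$ steps contain $H'\ge H/12$ \emph{phases}, and nothing moves outside the phases. In each phase, play passes through one risky transition, and all other transitions are deterministic. Every death probability at a risky transition lies in $[p_0,1/2]$, and planting the arm in use changes it by $\Delta$. We may therefore take $\kappa=16H\Delta^2$.

A \emph{cell} is a pair consisting of a block and a phase. In each family, every cell has a value $\gamma\le p_0+\Delta$ in the following sense. From any state of the block, player 1 can hold the death probability of the phase to at most $\gamma$, and against any policy of player 1 it can be made at least $\gamma$. The cell is \emph{bad} if, against the output marginal $\pihat_1$, it can be made at least $\gamma+\Delta/4$.

\begin{lemma}\label{lem:survival}
If the expected fraction of bad cells is at least $c_1$, then $\gap(\pihat)>\varepsilon$ with probability at least $c_1/2$.
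\end{lemma}

\begin{proof}
With probability at least $c_1/2$, the fraction of bad cells is at least $c_1/2$. Some block then has at least $c_1H/24$ bad cells. Let $\gamma_l$ be the values of its cells, and let $b_l\in\{0,1\}$ indicate the bad ones. From this block, the payoff that $\pihat_1$ guarantees falls short of the optimal guarantee by at least
\[
\frac H2\Big[\prod_l(1-\gamma_l)-\prod_l\Big(1-\gamma_l-\frac{\Delta b_l}4\Big)\Big]\ge\frac{H\Delta}{16}\sum_lb_l\ge\frac{c_1H^2\Delta}{384}>2\varepsilon.
\]
For the first inequality, change one factor at a time. Each factor is at least $1-3p_0$, so any product of them is at least $1/2$. In an MDP, this shortfall is at most the gap. In a game, it is at most \eqref{eq:duality}, which is at most twice the gap.
\end{proof}

In each family below, $d=2$ and $UB\gtrsim HSn$. We will choose $z$ so that the conclusion of Lemma~\ref{lem:hidden} forces an expected fraction of bad cells of at least $c_1$. For $\delta<c_1/2$, the two lemmas then give
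\begin{equation}\label{eq:template}
\overline N\ge\frac{\rho UB\log z}{32H\Delta^2}\gtrsim\frac{H^4Sn}{\varepsilon^2}\log z.
\end{equation}

\subsection{One player}\label{sec:one}

Each of the $S-1$ live states is a block, and each step $h\le H_0$ is a phase. A cell is one unit, whose arms are the agent's actions, with $B=\lfloor n/2\rfloor$. The death probability is $p_0$ for a planted arm and $p_0+\Delta$ for any other.

The output policy gives mass at most $1/2$ to one of the two groups. If that group holds the planted arm, the cell is bad. Take $z=2$. An open cell is bad with posterior probability at least $\rho/22$, so the expected fraction of bad cells is at least $(1-2\rho)\rho/22\ge c_1$. Thus \eqref{eq:template} holds with $z=2$.

\subsection{Turn-based games: steering}\label{sec:steer}

Assume $H\ge6$. Form $P=\lfloor(S-1)/2\rfloor$ pairs of states, and put $J=\min\{P,n\}$. Use $\lfloor P/J\rfloor$ blocks of $J$ pairs each. There are $\lfloor H/6\rfloor$ phases, each with three steps.
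\begin{enumerate}
\item Player 2 chooses a pair in the current block, and play moves to its first state.
\item Player 1 chooses one of the two states of that pair, and play moves there.
\item Player 2 chooses one of $n$ arms. Play dies with probability $p_0$, or $p_0+\Delta$ if the arm is planted, and otherwise stays where it is.
\end{enumerate}
A pair in a given phase is a unit, and the arms at its two states are the groups. So $B=n$ and $U\gtrsim HS$. Every pair has a state with no planted arm, so $\gamma=p_0$.

In each pair, mark a state that $\pihat_1$ chooses with probability at least $1/2$. The cell is bad if any of its $J$ marked states holds a planted arm, because player 2 can steer to that pair.

Take $z=2J$. If at least half of a cell's units are open, the cell is bad with posterior probability at least $1-e^{-\rho/44}$. By Markov's inequality, such cells make up an expected fraction of at least $1-4\rho$. The product of these two numbers exceeds $c_1$. Thus \eqref{eq:template} holds with $\log z=\log(2J)\gtrsim\log\min\{S,n\}$.

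\subsection{Simultaneous moves}\label{sec:sim}

Each of the $S-1$ live states is a block, and each step $h\le H_0$ is a phase. Choose an even $k\in[2,n]$ and $\ell\in\{1,k/2\}$ such that
\begin{equation}\label{eq:admissible}
\binom k\ell\le n,\qquad \eta\coloneqq\frac{k\Delta}{2\ell}\le\frac14.
\end{equation}
In each cell, the actions of player 2 are $k$ groups of $B=\lfloor n/k\rfloor$ arms, paired into $k/2$ units. Player 1 simultaneously chooses a set $I\subseteq[k]$ of size $\ell$. For an arm in group $j$, the death probability is
\[
p_0+\eta\,\ind\{j\in I\}+\Delta\,\ind\{\text{the arm is planted}\}.
\]

For a mixed action of player 1, put $x_j=\eta\,\Prob(j\in I)$, so that $\sum_jx_j=k\Delta/2$. There are always $k/2$ groups with no planted arm. A uniformly random $\ell$-subset of them gives $x_j=\Delta$ on those groups and $x_j=0$ elsewhere. Hence $\gamma\le p_0+\Delta$.

Now consider the output policy. If some $x_j\ge5\Delta/4$, the cell is bad. Otherwise, at least $k/4$ groups have $x_j\ge\Delta/4$, because $\sum_jx_j=k\Delta/2$. These groups meet at least $k/8$ units. If any of these groups holds a planted arm, the cell is bad.

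Take $z=k$. Suppose that at most one eighth of a cell's $k/2$ units are not open. Then either the cell is certainly bad, or at least $k/16$ open units contain a group with $x_j\ge\Delta/4$. So the cell is bad with posterior probability at least $1-e^{-\rho/176}$. Such cells make up an expected fraction of at least $1-16\rho=1/2$. Thus \eqref{eq:template} holds with $z=k$.

Two choices satisfy \eqref{eq:admissible}:
\begin{itemize}
\item $\ell=1$, with $k$ the largest even integer not exceeding $\min\{n,1/(2\Delta)\}$;
\item $\ell=k/2$, with $k$ the largest even integer not exceeding $\max\{2,\log_2n\}$.
\end{itemize}
Both have $k\ge2$. For the larger of the two values of $k$,
\[
\log k\gtrsim\log\min\Big\{n,\frac{H^2}\varepsilon\Big\}+\log\log_2n\ge\log\min\Big\{n,\frac{H^2\log_2n}\varepsilon\Big\}.
\]

\subsection{Combining the bounds}

An MDP becomes a turn-based zero-sum game when we add an opponent with one action, and every turn-based game is a simultaneous-move game. More players with one action can be added in the same way. Each class therefore inherits the lower bounds of the classes before it.

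For MDPs, combine \eqref{eq:lb-conf} with Section~\ref{sec:one}. For turn-based games, use also Section~\ref{sec:steer} if $H\ge6$. If $H<6$, then $H\log\min\{S,n\}\le6\log(S/\delta)$ and \eqref{eq:lb-conf} suffices. For simultaneous-move games, use also Section~\ref{sec:sim}. The largest of a bounded number of terms is at least a constant times their sum, which proves Theorem~\ref{thm:lower}. \qed

\end{document}
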